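# The Black-Box Complexity of Ranked Enumeration for Join Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranked enumeration for a fixed self-join-free join query, where the order is given by a subset-monotone ranking function on the input tuples that can only be accessed by calling it. For every such query, we determine how many calls are required. On relations of size at most $N$, finding the first answer takes $N^{\mathsf{exw}+o(1)}$ calls in the worst case, where $\mathsf{exw}$ is a new width measure of the query. The lower bound is unconditional, and allows randomization and unlimited computation. It is matched by a deterministic algorithm with polynomial preprocessing time, whose number of calls is optimal up to a factor $O(N^\varepsilon)$ on every individual database. Each further answer costs a constant number of calls and logarithmic delay. A polymatroid relaxation of $\mathsf{exw}$ also bounds the preprocessing time.

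These results locate the limits of knowledge compilation for this task. For queries of bounded degree, $\mathsf{exw}$ is linear in the treewidth, so compiling the answers to a circuit is optimal up to a constant factor in the exponent. It is not exactly optimal. For an explicit query, preprocessing time $O(N^{4+\varepsilon})$ suffices and the exponent 4 cannot be improved, while smooth DNNFs over the input tuples have worst-case size $\Omega(N^5)$.

**Keywords.** Ranked enumeration, join queries, knowledge compilation, query complexity

## 1 Introduction

A join can have far more answers than its user will read, so one wants to see the best answers first. In *ranked enumeration*, a preprocessing phase is followed by a listing of the answers by nonincreasing score, with small delay between them. Algorithms for this task are usually not tied to one scoring rule. They treat the ranking function as a black box and assume only that it is *subset-monotone*: if one partial answer scores at least as well as another, it still does after both are extended in the same way. Sums, maxima and lexicographic orders all have this property.

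Under assumptions of this kind, acyclic joins can be enumerated with linear preprocessing and logarithmic delay [11, 19, 26]. Cyclic joins are reduced to acyclic ones through tree decompositions, and the resulting exponent is at best the *submodular width* $\mathsf{subw}$ of the query [1, 2, 3, 23]. Amarilli, Bourhis, Capelli and Monet [4] gave a general form of this approach in terms of knowledge compilation. Suppose that the answers are represented by a smooth multivalued d-DNNF circuit with a constant number of variables. They show that subset-monotone ranked enumeration then takes preprocessing linear in the circuit, and delay logarithmic in the number of answers produced so far.

This is optimal preprocessing when the circuits have linear size, as in their application to MSO queries on trees. When the circuits are larger, it is not clear that they need to be built. Existing lower bounds do not settle this. Some rely on complexity hypotheses and are tight only for particular queries [14, 22, 23, 26]. Others are unconditional but apply only to circuits [8, 15, 21]. We therefore ask what subset-monotone ranked enumeration costs when *all* algorithms are allowed.

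**Contributions.** We answer this question for every join query, measuring cost by the number of calls to the ranking function. Let $\mathsf{opt}(Q,D)$ be the number of calls that the best randomized algorithm needs to find just one top answer of the query $Q$ on the database $D$. This algorithm may be tailored to $D$ and may compute for free. Let $N$ bound the size of the relations, and let $K$ be the number of answers produced so far.

Our results are stated in terms of *exchanges*. An exchange changes the values of some set of variables in an answer and keeps the values of the neighboring variables. By subset-monotonicity, scores of partial answers tell us which exchanges cannot hurt. The *entropic exchange width* $\mathsf{exw}(Q)$ measures how large the cheapest available exchange can be made by a distribution on answers (Definition 2.2).

> **Result 1.** For every self-join-free join query $Q$, the maximum of $\mathsf{opt}(Q,D)$ over databases with relations of size at most $N$ is $N^{\mathsf{exw}(Q)+o(1)}$. Moreover, for every $\varepsilon>0$, a deterministic algorithm performs ranked enumeration under any subset-monotone ranking function with polynomial preprocessing time and delay $O(\log(K+2))$. On every database $D$, it makes $O(N^\varepsilon(\mathsf{opt}(Q,D)+1))$ calls during preprocessing and $O(1)$ calls per answer.

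This algorithm saves calls but not time, because it materializes the join. Replacing entropies by polymatroids in the definition gives the *exchange width* $\mathsf{xw}(Q)$, which satisfies $\mathsf{exw}\le\mathsf{xw}\le\mathsf{subw}$ and bounds the running time.

> **Result 2.** For every join query $Q$ and $\varepsilon>0$, ranked enumeration under any subset-monotone ranking function is possible with preprocessing time $O(N^{\mathsf{xw}(Q)+\varepsilon})$ and delay $O(\log(K+2))$.

We then compare these exponents with those of compilation. A query of treewidth $\mathsf{tw}$ has d-DNNFs of size $O(N^{\mathsf{tw}+1})$ [24]. Our next result says that no black-box algorithm does much better.

> **Result 3.** We have $\mathsf{exw}(Q)=1$ if and only if $Q$ is acyclic. For queries of bounded degree, $\mathsf{exw}=\Theta(\mathsf{tw})$. For queries of bounded arity, $\mathsf{exw}=\Omega(\mathsf{tw}/\sqrt{\log(\mathsf{tw}+2)})$. For all queries, $\mathsf{exw}=\Omega(\mathsf{subw}^{1/4})$.

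In particular, a class of queries admits black-box ranked enumeration with a bounded exponent if and only if it has bounded submodular width. This needs no complexity hypothesis. Compilation nevertheless fails to give the exact exponent.

> **Result 4.** For every $r\ge1$ there is a join query $Q_r$ with binary atoms such that $\mathsf{exw}(Q_r)=\mathsf{xw}(Q_r)=4r$. On some databases, every smooth multivalued DNNF that represents its answers, with one circuit variable per atom, has size $\Omega(N^{5r})$.

Our lower bounds concern the whole class of subset-monotone functions on input tuples, as defined in [4]. They say nothing about a particular ranking such as a sum of explicitly given weights. Our upper bounds apply to all of these rankings, but their hidden constants are very large. Instance optimality for top-$k$ queries goes back to Fagin, Lotem and Naor [13], who count accesses to sorted lists. We instead give the database for free and count evaluations of the ranking function.

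**Paper structure.** Section 2 contains the definitions. Section 3 shows how to enumerate by exchanges, which both of our algorithms do. We prove Result 1 in Section 4, Result 2 in Section 5, and Results 3 and 4 in Section 6. Section 7 lists open questions. Two proofs that use standard techniques are in the appendix.

## 2 Preliminaries

Logarithms are in base 2 unless stated otherwise. We write $t|_X$ for the restriction of a tuple $t$ to $X$, and $\pi_X(F)$ for the projection of a set $F$ of tuples.

**Join queries.** A *join query* $Q$ consists of a set $V$ of $n\ge1$ variables and a family $E$ of *atoms*, which are nonempty subsets of $V$ covering $V$. A *database* $D$ gives each atom $e$ its own relation $R_e$ of tuples over $e$. Thus there are no self-joins, though our algorithms can handle them by copying relations. We let $N\ge2$ be an upper bound on all $|R_e|$, and assume that values are positive integers bounded by a polynomial in $N$. The set $Q(D)$ of *answers* consists of the tuples $t$ over $V$ with $t|_e\in R_e$ for all $e\in E$. In complexity bounds, $Q$ and $\varepsilon$ are constants.

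The *primal graph* of $Q$ joins two variables when they share an atom. The *degree* and the treewidth of $Q$ are those of this graph, and its *arity* is the largest size of an atom. The query is *acyclic* if it has a tree decomposition whose bags are atoms.

For a set $S$ of vertices in a graph, the *boundary* $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$, and $S^+=S\cup\partial S$. In a query, these notions refer to the primal graph. We write $E(S)$ for the set of atoms that meet $S$. Their union is $S^+$.

**Ranking functions.** We use the framework of [4], with the atoms as the objects being assigned. A *partial assignment* $\tau$ chooses a tuple $\tau(e)\in R_e$ for each atom $e$ in some subset of $E$, called its *support*. The chosen tuples need not agree on shared variables. We write $\sigma\times\tau$ for the union of two partial assignments with disjoint supports. For a tuple $t$ and a set $A$ of atoms that it satisfies, $t[A]$ is the partial assignment $e\mapsto t|_e$ with support $A$.

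**Definition 2.1.** A *ranking function* $w$ maps partial assignments to real scores. It is *subset-monotone* if $w(\tau_1)\le w(\tau_2)$ implies $w(\sigma\times\tau_1)\le w(\sigma\times\tau_2)$ whenever the support of $\sigma$ is disjoint from those of $\tau_1$ and $\tau_2$.

The score of an answer is $w(t)=w(t[E])$. Rankings on the query variables are a special case, obtained by charging each variable to one atom containing it.

**Circuits.** A *smooth multivalued DNNF* for $Q(D)$ is a circuit whose input gates are assignments of one tuple to one atom. Its $\times$-gates take products of sets of partial assignments with disjoint supports. Its $\cup$-gates take unions of sets of partial assignments with the same support. The output is $\{t[E]:t\in Q(D)\}$, and the size is the number of wires. The circuit is a *d-DNNF* if all unions are disjoint.

**Cost model.** As in [4], we use a RAM with words of $O(\log N)$ bits and lazily initialized arrays of polynomial size. This gives constant-time dictionaries indexed by tuples. A *call* evaluates $w$ on one partial assignment. Calls and comparisons of scores take constant time.

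We define $\mathsf{opt}(Q,D)$ as the least $k$ for which there is a randomized algorithm with the following property: for every subset-monotone $w$, it makes at most $k$ calls and returns an answer of maximal score with probability at least $1/2$. The algorithm may depend on $Q$ and $D$, and its running time is unrestricted. We set $\mathsf{opt}(Q,D)=0$ if there are no answers.

**Widths.** A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for every atom $e$. It is *entropic* if $h(X)=\alpha H(Z|_X)$ for some $\alpha>0$ and some random tuple $Z$ with finite range, where $H$ is Shannon entropy. It is *almost entropic* if it is a limit of entropic polymatroids. The *submodular width* $\mathsf{subw}(Q)$ is the least $k$ such that, for every edge-dominated polymatroid $h$, some tree decomposition has $h(B)\le k$ for all bags $B$.

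**Definition 2.2.** Let $h$ be a nonzero polymatroid on the vertices of a graph. A set $S$ is *exchangeable* for $h$ if $h(S^+)>h(\partial S)$. We let
$$\mathsf{cost}(h)=\min\{h(S^+) : S\text{ is exchangeable for }h\}.$$
The *exchange width* $\mathsf{xw}(Q)$ is the supremum of $\mathsf{cost}(h)$ over the nonzero edge-dominated polymatroids $h$. The *entropic exchange width* $\mathsf{exw}(Q)$ is the supremum over those that are almost entropic.

The set $V$ is always exchangeable, so the minimum exists. For a random answer, $S$ is exchangeable when its values are not determined by those of its boundary.

**Proposition 2.3.** *We have $1\le\mathsf{exw}(Q)\le\mathsf{xw}(Q)\le\mathsf{subw}(Q)$.*

*Proof.* The entropic polymatroid with value 1 on all nonempty sets gives the first inequality. The second is immediate.

For the third, fix a nonzero edge-dominated $h$ and a rooted tree decomposition whose bags $B_u$ satisfy $h(B_u)\le\mathsf{subw}(Q)$. Let $V_u$ be the union of the bags in the subtree of $u$. Let $A_u$ be the intersection of $B_u$ with the parent bag, and the empty set at the root. Choose a lowest node $u$ with $h(V_u)>h(A_u)$. One exists because the root qualifies.

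Every child $c$ of $u$ has $h(V_c)=h(A_c)$ and $A_c\subseteq B_u$, so submodularity gives $h(V_u)=h(B_u)$. The set $S=V_u\setminus A_u$ satisfies $\partial S\subseteq A_u$. Hence $h(S^+)-h(\partial S)\ge h(V_u)-h(A_u)>0$, and $h(S^+)\le h(V_u)\le\mathsf{subw}(Q)$. ∎

## 3 Enumeration by Exchanges

In this section we describe the structure that our algorithms build in place of a circuit. It consists of some explicit answers, called *seeds*, and a constant number of tables of exchanges. We first explain how to enumerate from it, and then how each table is built. Fix a subset-monotone ranking function $w$.

### 3.1 Enumeration Phase

A tuple $p$ over $S^+$ is *valid for $S$* if it satisfies all atoms of $E(S)$. We then write $w_S(p)=w(p[E(S)])$. A *table for $S$* is a set of valid tuples partitioned into *lists*. The tuples of a list agree on $\partial S$ and are sorted by nonincreasing $w_S$.

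Suppose that $t$ is an answer and that $t|_{S^+}$ occurs in a list, but not in last position. The *successor* of $t$ in the table is obtained by replacing $t|_{S^+}$ with the next tuple of the list. Only variables of $S$ change, so atoms outside $E(S)$ keep their tuples. Thus the successor is an answer, and by subset-monotonicity its score is at most $w(t)$.

**Lemma 3.1.** *Suppose that we are given $J=O(1)$ tables and a list of distinct seeds sorted by nonincreasing score, such that every answer can be reached from a seed by taking successors. Then we can enumerate $Q(D)$ by nonincreasing score, with delay $O(\log(K+2))$ and $O(1)$ calls per answer.*

*Proof.* Assume that there is an answer. Consider the directed graph on $Q(D)$ with an arc from each answer to each of its successors, and from each seed to the next seed. Its outdegree is at most $J+1$, scores do not increase along arcs, and every answer is reachable from the first seed.

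We run a best-first search from this seed, as in heap-based $k$-best algorithms [12]. We repeatedly extract an answer of maximal score from a binary heap, output it, and insert its out-neighbors that were never inserted before. A dictionary records the insertions, so there are no duplicates. Each answer not yet output is reachable from an element of the heap, so its score is at most the maximum in the heap. The heap has at most $1+(J+1)K$ elements. ∎

### 3.2 Pruning

A table lets us set aside the answers that it can regenerate. It is tempting to keep only the first tuple of each list, but this is unsafe. Subset-monotonicity allows a strict inequality to become a tie after extension. Improving exchanges on different sets $S$ can therefore form cycles, and we could set aside every top answer. We prevent this by building a tie-breaking order together with the tables.

A *singleton* is a pair of a variable and a value, and we view a tuple as a set of singletons. Pruning steps are numbered $1,2,\dots$ in order of execution. Step $j$ chooses a set $M_j$ of *marked* singletons. We write $\mu_j(p)$ for the number of singletons of $p$ that are in $M_j$. For the rest of the paper, let
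$$\gamma=5n+3 .$$

**Lemma 3.2.** *Let $M_1,\dots,M_{j-1}$ be given, and let $q\ge(n+2)^j$ and $a$ be integers. Let $P$ be a set of valid tuples for $S$ with $|P|\le q^a$ and $|\pi_{\partial S}(P)|\le q^{a-\gamma}$. With $|P|$ calls and in time $O(1+|P|\log N)$, we can compute a table on $P$, a set $M_j$, and a subset $P'\subseteq P$ of size at most $q^{a-1}$ with the following property.*

*Every answer $t$ with $t|_{S^+}\in P\setminus P'$ can be reached by successors in this table from an answer $t'$ such that $\mu_j(t')>\mu_j(t)$ and $\mu_i(t')=\mu_i(t)$ for all $i<j$.*

We say that such an answer $t$ is *discarded* at step $j$.

*Proof.* Put two tuples of $P$ in the same list if they agree on $\partial S$ and on $\mu_1,\dots,\mu_{j-1}$, and sort each list. There are at most $q^{a-\gamma}(n+1)^{j-1}\le q^{a-\gamma+1}$ lists.

The *head* of a list consists of its first $q^{5n}$ tuples, or of the whole list if it is shorter. The heads contain at most $q^{a-2}$ tuples in total. A list is *long* if it is longer than its head. The head of a long list contains at least $q^5$ distinct singletons, since fewer singletons form fewer than $q^{5n}$ tuples.

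We choose $M_j$ greedily. Initially no list is *hit*. Consider in turn each singleton $u$ occurring in $P$, and let $c(u)$ be the number of tuples of $P$ containing it. Compute the total length of the long lists that are not yet hit and whose head contains $u$. If this is at least $q^2c(u)$, mark $u$ and declare these lists hit. With an index from singletons to heads, the whole pass takes linear time.

Each list is hit at most once. So the number of tuples containing a marked singleton is at most $\sum_{u\in M_j}c(u)\le|P|/q^2$.

Let $U$ be the total length of the long lists that are never hit. Their heads contain no marked singleton. For an unmarked singleton $u$, those whose head contains $u$ have total length less than $q^2c(u)$. Summing over $u$ gives $q^5U\le q^2n|P|$, so $U\le|P|/q^2$.

Let $P'$ consist of the heads, the tuples containing a marked singleton, and the long lists never hit. Then $|P'|\le3q^{a-2}\le q^{a-1}$. A tuple $p\in P\setminus P'$ has $\mu_j(p)=0$ and lies after the head of a hit list. That head contains a tuple $p'$ with $\mu_j(p')\ge1$. If $t|_{S^+}=p$, then replacing $p$ by $p'$ in $t$ gives the required answer $t'$. ∎

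**Corollary 3.3.** *Suppose that, after $J$ pruning steps, every answer is a seed or has been discarded at some step. Then every answer can be reached from a seed by taking successors.*

*Proof.* A discarded answer is reachable from an answer whose vector $(\mu_1,\dots,\mu_J)$ is lexicographically larger. We conclude by downward induction on this vector. ∎

## 4 The Optimal Number of Calls

We now prove Result 1, in the following form.

**Theorem 4.1.** *Let $Q$ be a join query and let $\varepsilon>0$.*

1. *There is a deterministic algorithm for subset-monotone ranked enumeration of $Q(D)$ with polynomial preprocessing time, delay $O(\log(K+2))$, and $O(1)$ calls per answer. The number of calls during preprocessing is both $O(N^\varepsilon(\mathsf{opt}(Q,D)+1))$ and $O(N^{\mathsf{exw}(Q)+\varepsilon})$.*
2. *For all sufficiently large $N$, some database $D$ with relations of size at most $N$ has $\mathsf{opt}(Q,D)\ge N^{\mathsf{exw}(Q)-\varepsilon}$.*

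We first show that a set of answers without cheap exchanges forces many calls (Section 4.1). We then give an algorithm that either succeeds within a budget of calls or finds such a set (Section 4.2). Last, we determine the worst case (Section 4.3).

### 4.1 Hiding an Answer

Our hard ranking functions all come from the following construction. Call a function $\ell$ on partial assignments *additive* if $\ell(\sigma\times\tau)=\ell(\sigma)+\ell(\tau)$.

**Lemma 4.2.** *Let $\ell$ be additive and integer-valued. Let $\mathcal G$ be a set of partial assignments that is closed under restricting the support, and on which $\ell$ is injective. Then $w=2\ell+\mathbf 1_{\mathcal G}$ is subset-monotone.*

*Proof.* Let $\tau_1\ne\tau_2$ satisfy $w(\tau_1)\le w(\tau_2)$, so that $\ell(\tau_1)\le\ell(\tau_2)$. If this last inequality is strict, then $w(\sigma\times\tau_1)<w(\sigma\times\tau_2)$ by additivity.

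Otherwise, $\tau_1\in\mathcal G$ would force $\tau_2\in\mathcal G$, which contradicts injectivity. So $\tau_1\notin\mathcal G$, and therefore $\sigma\times\tau_1\notin\mathcal G$. This gives $w(\sigma\times\tau_1)=2\ell(\sigma\times\tau_2)\le w(\sigma\times\tau_2)$. ∎

We will choose $\ell$ so that all answers are tied. The set $\mathcal G$ will favor one secret answer, in a way that cannot be seen on small sets of variables.

**Lemma 4.3.** *Let $Z$ be uniform on a nonempty set $F\subseteq Q(D)$. Let $\mathcal S$ be a family of subsets of $V$ that is closed under subsets and does not contain $V$. Suppose that, for some $\Delta\ge1$ and $\Lambda>0$:*

* *(a) $H(Z|_{S^+})-H(Z|_{\partial S})\le\log\Delta$ whenever $S^+\in\mathcal S$;*
* *(b) $\Pr[Z|_X=x]\le1/\Lambda$ for all $X\notin\mathcal S$ and all tuples $x$ over $X$.*

*Then $\mathsf{opt}(Q,D)+1\ge\Lambda/(2\Delta^{2^n})$.*

*Proof.* We proceed in four steps.

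*Making the dependencies exact.* For each $S$ with $S^+\in\mathcal S$ and each $x\in\pi_{\partial S}(F)$, independently draw a tuple $f_S(x)$ from the distribution of $Z|_{S^+}$ conditioned on $Z|_{\partial S}=x$. Let $F'$ be the set of $t\in F$ such that $t|_{S^+}=f_S(t|_{\partial S})$ for all these $S$. A given $t\in F$ is in $F'$ with probability
$$\prod_S\Pr\big[Z|_{S^+}=t|_{S^+}\ \big|\ Z|_{\partial S}=t|_{\partial S}\big].$$
By (a), the logarithm of this product has average at least $-2^n\log\Delta$ over $t\in F$. By Jensen's inequality, we can fix the draws so that $|F'|\ge|F|/\Delta^{2^n}$. Two tuples of $F'$ that agree on $\partial S$ now agree on $S$, whenever $S^+\in\mathcal S$.

*The additive part.* For a partial assignment $\tau$, an atom $e$ and a variable $v\in e$, let $\tau_{e,v}$ be the value of $v$ in $\tau(e)$, or 0 if $e$ is outside the support. Form an integer vector with two kinds of entries:

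* for each atom, a bit telling whether it is in the support;
* for each variable $v$ and each pair of atoms $e,e'$ containing $v$, the difference $\tau_{e,v}-\tau_{e',v}$.

This vector is additive in $\tau$. If $B$ bounds the absolute values of all entries, reading the entries as digits in base $2B+1$ gives an additive integer $\ell(\tau)$ that determines the vector. All answers $t$ have the same value $\ell(t[E])$, since all their differences are zero.

Suppose that $\ell(t[A])=\ell(t'[A'])$ for some $t,t'\in F'$. Then $A=A'$. Let $U$ be the union of the atoms in $A$, and let $S$ be the set of variables all of whose atoms are in $A$. Each variable of $U\setminus S$ occurs both in an atom of $A$ and in an atom outside $A$, so its value can be read from the vector. Thus $t$ and $t'$ agree on $U\setminus S$, which contains $\partial S$. If $U\in\mathcal S$, then $S^+\in\mathcal S$ because $S^+\subseteq U$. In that case $t$ and $t'$ also agree on $S$, and $t[A]=t'[A]$.

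*The ranking functions.* For $z\in F'$, define
$$\mathcal G_0=\{t[A]: t\in F',\ \textstyle\bigcup A\in\mathcal S\},\qquad \mathcal G_z=\mathcal G_0\cup\{z[A]:A\subseteq E\}.$$
Both sets are closed under restriction. The function $\ell$ is injective on both. Indeed, elements with the same value have the same support $A$. If $\bigcup A\in\mathcal S$ they are equal by the previous step, and otherwise $z[A]$ is the only candidate.

By Lemma 4.2, the functions $w_0=2\ell+\mathbf 1_{\mathcal G_0}$ and $w_z=2\ell+\mathbf 1_{\mathcal G_z}$ are subset-monotone. As $V\notin\mathcal S$, the unique top answer for $w_z$ is $z$.

*Counting calls.* Take an algorithm that witnesses $\mathsf{opt}(Q,D)=k$, fix its random choices, and run it on $w_0$. Draw $z$ uniformly from $F'$. The functions $w_0$ and $w_z$ differ only on partial assignments $z[A]$ with $\bigcup A\notin\mathcal S$. By (b), a fixed partial assignment is of this form with probability at most $\Delta^{2^n}/\Lambda$. The output of the run equals $z$ with at most the same probability.

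If none of these $k+1$ events occurs, the run on $w_z$ is identical to the run on $w_0$ and its output is wrong. Averaging over the random choices gives $1/2\le(k+1)\Delta^{2^n}/\Lambda$. ∎

The scores used in this proof are integers with $O(\log N)$ bits.

### 4.2 The Algorithm

We fix an integer $m$, to be chosen large in terms of $Q$ and $\varepsilon$. Below we bound the number of recursive invocations in a run by a number $J$ that depends only on $Q$ and $m$. We set
$$q=\max\{(n+2)^J,\ \lceil N^{1/m}\rceil\}. \tag{1}$$
Thus $N\le q^m$ and $q=O(N^{1/m})$, and $q$ is large enough for every application of Lemma 3.2.

For a nonempty set $F\subseteq Q(D)$ and $X\subseteq V$, define
$$b(X)=\lceil\log_q|\pi_X(F)|\rceil,\qquad d(X)=\Big\lceil\log_q\max_x|\{t\in F:t|_X=x\}|\Big\rceil .$$
These integers lie between 0 and $m|E|$, and do not increase when $F$ shrinks.

The algorithm computes $Q(D)$, which requires no calls. A *run with budget $L$* starts with no seeds, tables or marks, and executes $\mathsf{Reduce}(Q(D))$.

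> **Algorithm 1: $\mathsf{Reduce}(F)$.** If $F$ is empty, do nothing. Otherwise apply the first applicable rule.
>
> 1. If $b(V)<L$, add $F$ to the seeds.
> 2. If some $X$ has $b(X)+d(X)\ge b(V)+2$, call a tuple over $X$ *heavy* if it has more than $q^{d(X)-1}$ extensions in $F$. Recurse on the answers of $F$ whose restriction to $X$ is heavy, and then on the remaining answers of $F$.
> 3. If some $S$ has $b(\partial S)+\gamma\le b(S^+)<L$, apply Lemma 3.2 to $P=\pi_{S^+}(F)$ with $a=b(S^+)$. Recurse on $\{t\in F:t|_{S^+}\in P'\}$.
> 4. Otherwise, abort the run. We say that $F$ is *stuck*.

In Rule 2 there are fewer than $q^{b(V)-d(X)+1}\le q^{b(X)-1}$ heavy tuples. So $b(X)$ decreases in the first recursive invocation, and $d(X)$ decreases in the second. In Rule 3, $b(S^+)$ decreases. Hence $\sum_X(b(X)+d(X))$ decreases along each branch of the recursion until the set becomes empty. The recursion tree is binary and its depth is bounded in terms of $Q$ and $m$ alone, which gives the promised $J$.

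We try $L=1,2,\dots$ until a run is not aborted. This happens at the latest for $L=m|E|+1$. In that last run, every answer becomes a seed or is discarded. After sorting the seeds, Corollary 3.3 and Lemma 3.1 give the enumeration phase.

The preprocessing time is polynomial. Each invocation prunes at most $q^{L-1}$ tuples or adds at most $q^{L-1}$ seeds. So the total number of calls is $O(q^{L-1})$, where $L$ is the final budget. To bound this budget, we examine the stuck sets.

**Claim 4.4.** *Let $F$ be stuck in a run with budget $L$, and let $Z$ be uniform on $F$. Then $b(V)\ge L$, and the following hold.*

1. *For all $X$ and $x$, we have $\Pr[Z|_X=x]\le q^{2-b(X)}$. Consequently, $(b(X)-2)\log q\le H(Z|_X)\le b(X)\log q$.*
2. *If $b(S^+)<L$, then $H(Z|_{S^+})-H(Z|_{\partial S})\le(\gamma+1)\log q$.*

*Proof.* Rule 1 does not apply, so $b(V)\ge L$. We have $|F|>q^{b(V)-1}$, and $d(X)\le b(V)+1-b(X)$ because Rule 2 does not apply. This gives the bound on probabilities, and hence the lower bound on entropy. The upper bound on entropy follows from the size of the range.

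If $b(S^+)<L$, then $b(S^+)\le b(\partial S)+\gamma-1$ because Rule 3 does not apply. The second item now follows from the first. ∎

**Optimality on every database.** If the final budget is $L=1$, the algorithm makes $O(1)$ calls. Otherwise the run with budget $L-1$ found a stuck set $F$. By Claim 4.4, Lemma 4.3 applies to it with
$$\mathcal S=\{X:b(X)<L-1\},\qquad\Lambda=q^{L-3},\qquad\Delta=q^{\gamma+1}.$$
We obtain $q^{L-1}\le2q^{C}(\mathsf{opt}(Q,D)+1)$, where $C=2+(\gamma+1)2^n$ does not depend on $m$. For $m\ge C/\varepsilon$, the number of calls is therefore $O(N^\varepsilon(\mathsf{opt}(Q,D)+1))$.

### 4.3 The Worst Case

**Upper bound.** Let $\theta=\mathsf{exw}(Q)+\varepsilon$. We claim that, for all large enough $m$, no run with budget $L\ge\theta m$ is aborted on any database. The final budget then satisfies $L-1<\theta m$, so the algorithm makes $O(N^\theta)$ calls. This will complete the first part of Theorem 4.1.

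Suppose to the contrary that, for infinitely many $m$, there is a stuck set for some budget $L\ge\theta m$. Let $Z$ be uniform on it, and put $h_m(X)=H(Z|_X)/(m\log q)$. These polymatroids are entropic. They are edge-dominated because $N\le q^m$, so they are bounded by $|E|$. A subsequence thus converges to an almost entropic edge-dominated polymatroid $h$.

By Claim 4.4, we have $h(V)\ge\theta$. If $h(S^+)<\theta$, then $b(S^+)\le m\,h_m(S^+)+2<L$ for large $m$ in the subsequence. Hence $h_m(S^+)-h_m(\partial S)\le(\gamma+1)/m$, and $S$ is not exchangeable for $h$. It follows that $\mathsf{cost}(h)\ge\theta>\mathsf{exw}(Q)$, a contradiction.

**Lower bound.** We realize a polymatroid by a database, using the type-class construction of Chan and Yeung [10]. Appendix A proves the form that we need.

**Lemma 4.5.** *Let $h$ be almost entropic and edge-dominated, and let $\eta>0$. For all large enough $N$, there is a nonempty set $F$ of tuples over $V$ such that:*

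* *$|\pi_e(F)|\le N$ for every atom $e$;*
* *for every $X\subseteq V$, the uniform distribution on $F$ projects to the uniform distribution on $\pi_X(F)$, and $N^{h(X)-\eta}\le|\pi_X(F)|\le N^{h(X)+\eta}$.*

Choose such a nonzero $h$ with $\theta:=\mathsf{cost}(h)>\mathsf{exw}(Q)-\varepsilon/2$. Take $F$ from Lemma 4.5, and let $R_e=\pi_e(F)$, so that $F\subseteq Q(D)$. Let $\mathcal S=\{X:h(X)<\theta\}$.

We have $V\notin\mathcal S$, and $h(S^+)=h(\partial S)$ whenever $S^+\in\mathcal S$. So Lemma 4.3 applies with $\Lambda=N^{\theta-\eta}$ and $\Delta=N^{2\eta}$. For small enough $\eta$ and large enough $N$, it gives $\mathsf{opt}(Q,D)\ge N^{\mathsf{exw}(Q)-\varepsilon}$. This proves Theorem 4.1.

## 5 Bounding the Preprocessing Time

We turn to Result 2, for which we must avoid materializing the join.

**Theorem 5.1.** *For every join query $Q$ and $\varepsilon>0$, subset-monotone ranked enumeration of $Q(D)$ can be performed deterministically with preprocessing time $O(N^{\mathsf{xw}(Q)+\varepsilon})$ and delay $O(\log(K+2))$.*

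We store only relations that fit within the budget, and split by degrees to create new ones. This idea is due to Marx [23], and Rules 2 and 3 below follow its formulation by Abo Khamis and Chen [1]. We combine it with the pruning of Section 3.

Let $\theta=\mathsf{xw}(Q)+\varepsilon/2$, let $m$ be a large integer, and let $L=\lceil\theta m\rceil$. Note that $L>m$. Define $q$ by (1), with $J$ now bounding the size of the recursion below.

**States.** A *state* consists of a function $b:2^V\to\{0,\dots,L\}$ and, for each $X$ with $b(X)<L$, a relation $P_X$ over $X$ of size at most $q^{b(X)}$. An answer $t$ *belongs* to the state if $t|_X\in P_X$ for all these $X$.

In the initial state, $b(\emptyset)=0$ and $P_\emptyset$ contains the empty tuple. For each atom $e$ we set $b(e)=m$ and $P_e=R_e$, choosing one atom if several have the same variables. All other values of $b$ are $L$. Every answer belongs to this state.

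> **Algorithm 2: processing a state.** Apply the first applicable rule.
>
> 1. If $b(V)<L$, add the tuples of $P_V$ that are answers to the seeds.
> 2. If $X\subseteq Y$ and $b(X)>b(Y)$, set $P_X=\pi_X(P_Y)$ and $b(X)=b(Y)$, and recurse.
> 3. If $b(X\cup Y)+b(X\cap Y)\ge b(X)+b(Y)+2$, call a tuple over $X\cap Y$ *heavy* if it has more than $q^{b(X)-b(X\cap Y)+1}$ extensions in $P_X$. Recurse on two copies of the state, modified as follows.
>    * In the first, $P_{X\cap Y}$ is the set of heavy tuples and $b(X\cap Y)$ is decremented. Omit this copy if there are no heavy tuples.
>    * In the second, $P_{X\cup Y}$ is the join of $P_Y$ with the tuples of $P_X$ whose restriction is not heavy, and $b(X\cup Y)$ is decremented.
> 4. If some $S$ has $b(\partial S)+\gamma\le b(S^+)<L$, let $P$ be the set of tuples of $P_{S^+}$ that are valid for $S$ and whose restriction to $\partial S$ is in $P_{\partial S}$. Apply Lemma 3.2 with $a=b(S^+)$, set $P_{S^+}=P'$, decrement $b(S^+)$, and recurse.

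**The rules are well defined.** When Rule 3 is reached, $b$ is monotone. Its condition then implies $b(X),b(Y)\le L-2$, so $P_X$ and $P_Y$ exist. There are fewer than $q^{b(X\cap Y)-1}$ heavy tuples. In particular, if there is one then $b(X\cap Y)$ is positive. The join has size at most
$$q^{b(Y)+b(X)-b(X\cap Y)+1}\le q^{b(X\cup Y)-1},$$
and a dictionary computes it within this bound plus the size of its inputs. So both copies are states. In Rule 4, the required size bound is given by Lemma 3.2.

Each recursive invocation decreases $\sum_Xb(X)$, so the size of the recursion tree is bounded by a number $J$ depending only on $Q$ and $L$. An answer that belongs to a state becomes a seed in Rule 1, and belongs to a child state in Rules 2 and 3. In Rule 4, it belongs to the child state or is discarded.

**Claim 5.2.** *If $m$ is large enough, some rule applies to every state that is reached.*

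*Proof.* Otherwise, for infinitely many $m$, take a reached state to which no rule applies. The functions $b/m$ are bounded, so a subsequence converges to some $h$.

The values of $b$ never increase, so $h(\emptyset)=0$ and $h(e)\le1$ for all atoms. Since Rules 1, 2 and 3 do not apply, $h(V)=\theta$ and $h$ is monotone and submodular. If $h(S^+)<\theta$, then eventually $b(S^+)<L$. As Rule 4 does not apply, we get $b(S^+)-b(\partial S)<\gamma$, and so $h(S^+)=h(\partial S)$. Thus $\mathsf{cost}(h)\ge\theta>\mathsf{xw}(Q)$, a contradiction. ∎

For such an $m$, every answer becomes a seed or is discarded. Processing one state takes time $O(q^{L-1}\log N)=O(N^\theta\log N)$, and so does sorting the seeds and removing duplicates. Corollary 3.3 and Lemma 3.1 complete the proof of Theorem 5.1.

## 6 Comparison with Knowledge Compilation

We now estimate the two widths. We first show that they are never much smaller than the exponents achieved by circuits, and then that they can be strictly smaller.

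### 6.1 Lower Bounds on the Entropic Exchange Width

Following Marx [23], an *embedding* of a graph $G$ into $Q$ maps each vertex $i$ of $G$ to a nonempty connected set $\psi(i)\subseteq V$. For every edge $ij$ of $G$, some atom must meet both $\psi(i)$ and $\psi(j)$. The *depth* of the embedding is the largest number of vertices of $G$ whose images meet the same atom. The following theorem implies Result 3, since $\mathsf{subw}\le\mathsf{tw}+1$.

**Theorem 6.1.** *Let $Q$ be a join query. The constants hidden below are absolute.*

1. *If a clique with $j$ vertices embeds into $Q$ with depth $\lambda$, then $\mathsf{exw}(Q)\ge j/\lambda$. Moreover, $\mathsf{exw}(Q)=1$ if and only if $Q$ is acyclic.*
2. *If $Q$ has arity $\rho$, degree $\kappa\ge1$ and treewidth $k-1$, then $\mathsf{exw}(Q)\ge k/(6\rho\kappa)$ and $\mathsf{exw}(Q)=\Omega\big(k/(\rho\sqrt{\log k})\big)$.*
3. *We have $\mathsf{exw}(Q)=\Omega(\mathsf{subw}(Q)^{1/4})$.*

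The first item says that $\mathsf{exw}$ is at least the *clique embedding power* of Fan, Koutris and Zhao [14]. They show that this quantity equals $\mathsf{subw}$ for cycles, Loomis–Whitney joins and chordal hypergraphs. For these queries, Theorem 5.1 is thus unconditionally optimal among black-box algorithms, up to $\varepsilon$.

The proof uses two lemmas. The first transfers polymatroids along embeddings.

**Lemma 6.2.** *Let $\psi$ be an embedding of $G$ into $Q$ of depth $\lambda$. Let $g$ be a nonzero entropic polymatroid on $G$ with $g(\{i\})\le1$ for all $i$. Then $\mathsf{exw}(Q)\ge\mathsf{cost}(g)/\lambda$.*

*Proof.* Let $I(X)=\{i:\psi(i)\cap X\ne\emptyset\}$ and $h(X)=g(I(X))/\lambda$. This polymatroid is nonzero and edge-dominated. It is entropic, as we can give each variable $v$ the tuple of random variables indexed by $I(\{v\})$.

Let $S$ be exchangeable for $h$. Put $B=I(\partial S)$ and $T=I(S)\setminus B$. For $i\in T$, the connected set $\psi(i)$ meets $S$ and avoids $\partial S$, so it is contained in $S$. The image of each neighbor of $i$ therefore meets $S^+$. This shows that $\partial T\subseteq B$ in $G$. By submodularity,
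$$g(T^+)-g(\partial T)\ge g(T\cup B)-g(B)=\lambda\,(h(S^+)-h(\partial S))>0 .$$
So $T$ is exchangeable for $g$, and $\lambda h(S^+)=g(T\cup B)\ge g(T^+)\ge\mathsf{cost}(g)$. ∎

The second lemma builds polymatroids of large cost from generic linear network codes, in the algebraic style of Koetter and Médard [20]. We write $\mathsf{cut}(X)$ for the set of edges with exactly one endpoint in $X$, and extend weights to sets by summation.

**Lemma 6.3.** *Let $G$ be a graph with nonnegative rational edge capacities $c$, summing to at most 1 at each vertex. Let the vertices have rational supplies $s(v)\in[0,1]$ with total $\Pi>0$. Suppose that $c(\mathsf{cut}(X))\ge s(X)$ whenever $s(X)\le\Pi/2$. Then there is a nonzero entropic polymatroid $g$ on $G$ with $g(\{v\})\le1$ for all $v$ and $\mathsf{cost}(g)\ge\Pi/6$.*

*Proof.* Let $\nu$ be a common denominator of the capacities and supplies. Replace each edge $uv$ by $\nu c(uv)$ parallel arcs in each direction, and place $\nu s(v)$ *sources* at each vertex $v$. Each source $o$ carries a symbol $x_o$ from a finite field $\mathbb F$, and each arc $a$ carries a symbol $y_a$. For each arc $a$, with tail $v$, we impose the equation
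$$y_a=\sum_{a'\text{ entering }v}\alpha_{a,a'}\,y_{a'}+\sum_{o\text{ at }v}\beta_{a,o}\,x_o .$$
We choose the coefficients so that two conditions hold.

* (i) For each $x$, the system has a unique solution $y$.
* (ii) Let $s(S)\le\Pi/2$, and set to zero all arcs between $S$ and its complement, in both directions. Then the equations of the arcs with tail in $S$ force all sources in $S$ and all arcs inside $S$ to be zero.

Condition (i) holds when all coefficients are zero. For a fixed $S$ in (ii), every $X\subseteq S$ has at least $\nu s(X)$ outgoing arcs. By the max-flow min-cut theorem, there are arc-disjoint paths, one from each source in $S$, each ending at its first vertex outside $S$. Set the coefficients to 1 along these paths and to 0 elsewhere. The equations then say that each path carries the symbol of its source, and that the other arcs inside $S$ carry zero. The last arc of each path is zero, so (ii) holds for this $S$.

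Each of these finitely many conditions states that a matrix has full column rank. We have just seen that each is implied by the nonvanishing of a nonzero polynomial in the coefficients, whose degree is bounded independently of $\mathbb F$. If $\mathbb F$ is large enough, some choice satisfies all the conditions at once.

Now draw the source symbols independently and uniformly. Let $Z(v)$ consist of the symbols of the sources at $v$ and of all arcs incident to $v$. There are at most $3\nu$ such symbols, so $g(X)=H(Z|_X)/(3\nu\log|\mathbb F|)$ is at most 1 on single vertices.

The tuple $Z|_{\partial S}$ includes all arcs between $S$ and its complement. If $s(S)\le\Pi/2$, it determines $Z|_S$ by (ii) and linearity, so $S$ is not exchangeable. If $s(S)>\Pi/2$, the sources in $S$ give $g(S^+)\ge s(S)/3>\Pi/6$. ∎

*Proof of Theorem 6.1.*

**Item 1.** On a clique with $j$ vertices, $g(X)=|X|$ has cost $j$, so Lemma 6.2 gives the bound. An acyclic query has $\mathsf{subw}=1$, hence $\mathsf{exw}=1$.

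The primal graph of a cyclic query contains a chordless cycle of length at least 4, or a clique that is contained in no atom [7]. In the first case, cutting the cycle into three paths embeds a triangle with depth 2. In the second, a clique of some size $j$ embeds with depth at most $j-1$. In both cases $\mathsf{exw}>1$.

**Item 2.** Let $G$ be the primal graph. The identity embeds it into $Q$ with depth $\rho$. A graph of treewidth $k-1$ has a set $W$ of $k$ vertices that is *well-linked*: any two subsets $A,B\subseteq W$ of equal size are joined by $|A|$ vertex-disjoint paths (see [18]).

For the first bound, give capacity $1/\kappa$ to each edge, supply $1/\kappa$ to each vertex of $W$, and supply 0 to the other vertices. If $|X\cap W|\le k/2$, then well-linkedness gives $|\mathsf{cut}(X)|\ge|X\cap W|$. Lemma 6.3 yields a polymatroid of cost at least $k/(6\kappa)$, and we conclude by Lemma 6.2.

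For the second bound, we optimize the capacities. The analysis adapts the use of line embeddings for vertex separators by Feige, Hajiaghayi and Lee [16]. Write $a_X=|X\cap W|$. Consider the linear program that maximizes $\beta$ over nonnegative capacities $c$, summing to at most 1 at each vertex, subject to
$$c(\mathsf{cut}(X))\ge\beta\,a_X(k-a_X)/k\qquad\text{for all }X\subseteq V .$$
It has a rational optimum, and $\beta\le2$ as we see by taking for $X$ one vertex of $W$. If $\beta>0$, the supplies $\beta/2$ on $W$ satisfy the hypothesis of Lemma 6.3, giving $\mathsf{exw}(Q)\ge k\beta/(12\rho)$. It remains to show that $\beta=\Omega(1/\sqrt{\log k})$.

By duality, there are nonnegative numbers $y_v$ and $z_X$ with $\sum_vy_v=\beta$ that satisfy the following. Let $\delta(u,v)$ be the sum of $z_X$ over the sets $X$ containing exactly one of $u$ and $v$. Then
$$\delta(u,v)\le y_u+y_v\ \text{ for each edge }uv,\qquad\sum_{\{a,b\}\subseteq W}\delta(a,b)=\sum_Xz_X\,a_X(k-a_X)\ge k .$$
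The function $\delta$ is an $\ell_1$ pseudometric. We use the following consequence of the theorem of Arora, Rao and Vazirani [5], see [16]: any $k\ge2$ points of $\ell_1$ have a 1-Lipschitz map to $\mathbb R$ that retains an $\Omega(1/\sqrt{\log k})$ fraction of the sum of their pairwise distances. Take such a map $f$ on $W$, and extend it to a 1-Lipschitz map on $V$ by $f(v)=\min_{a\in W}(f(a)+\delta(a,v))$.

Sort $W$ by $f$. Let $A$ and $B$ be its first and last $\lfloor k/2\rfloor$ elements, and let $f^*$ be a median value. Join $A$ to $B$ by vertex-disjoint paths. Along each path, $f$ changes by at most twice the sum of the $y_v$ on that path. Therefore
$$2\beta\ \ge\ \sum_{b\in B}f(b)-\sum_{a\in A}f(a)\ =\ \sum_{a\in W}|f(a)-f^*|\ \ge\ \frac1k\sum_{\{a,b\}\subseteq W}|f(a)-f(b)|\ =\ \Omega\Big(\frac1{\sqrt{\log k}}\Big).$$

**Item 3.** We use Marx's embedding theorem [23, Sections 5 and 6]: every graph with $M$ edges and no isolated vertices, where $M$ is large enough in terms of $Q$, embeds into $Q$ with depth $O(M/\mathsf{subw}(Q)^{1/4})$. Marx's edge depth is an upper bound on our depth.

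We apply this to a large 3-regular expander, which has treewidth $\Omega(M)$ [17]. By the first argument of Item 2, this graph has an entropic polymatroid of cost $\Omega(M)$ that is at most 1 on single vertices. Lemma 6.2 concludes the proof. ∎

### 6.2 Queries on Which Compilation Is Not Optimal

The *Wagner graph* has vertex set $\mathbb Z_8$, and the neighbors of $i$ are $i-1$, $i+1$ and $i+4$. The query $Q_r$ has a *block* of $2r$ variables $(i,1),\dots,(i,2r)$ for each $i\in\mathbb Z_8$. It has a binary atom for every two distinct variables whose blocks are equal or adjacent. We restate Result 4 for these queries.

**Theorem 6.4.** *We have $\mathsf{exw}(Q_r)=\mathsf{xw}(Q_r)=4r$. For every perfect square $N$, there is a database with relations of size $N$ on which every smooth multivalued DNNF for $Q_r$ has size $\Omega(N^{5r})$.*

The circuit lower bound is a standard treewidth argument, given in Appendix B. We compute the widths here. The condition that each vertex is determined by its neighbors is the one studied in guessing games [25], and the resulting bound for the Wagner graph is known in that setting [6, 9]. We include a short derivation.

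*Proof of the width bounds.* For the lower bound, take the $8r$ sets $\{(2j,a),(2j+1,a)\}$ with $0\le j\le3$ and $1\le a\le2r$. They are disjoint and connected, and any two are joined by an atom. They embed a clique with depth 2, so $\mathsf{exw}(Q_r)\ge4r$.

For the upper bound, let $h$ be a nonzero edge-dominated polymatroid. We abbreviate unions of blocks by strings of digits. A block is covered by $r$ atoms, so $h(i)\le r$. If some block $S$ is exchangeable, then $S^+$ consists of four blocks and $\mathsf{cost}(h)\le4r$.

Otherwise, by submodularity, adding a block to any set that contains its three neighboring blocks does not change $h$. In particular,
$$h(0147)=h(147)\le h(47)+r,\qquad h(0367)=h(036)\le3r,\qquad h(013467)=h(V).$$
Submodularity also gives
$$h(0147)+h(347)\ge h(01347)+h(47),\qquad h(01347)+h(0367)\ge h(013467)+h(037).$$
Adding these two inequalities and substituting, we get
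$$h(V)+h(037)\le4r+h(347).$$
The map $i\mapsto i+4$ is an automorphism that swaps $\{0,3,7\}$ and $\{3,4,7\}$. So the same argument gives $h(V)+h(347)\le4r+h(037)$. Summing yields $\mathsf{cost}(h)\le h(V)\le4r$. ∎

## 7 Conclusion

We have determined, for every self-join-free join query, the exponent of the number of calls needed for ranked enumeration under a black-box subset-monotone ranking function. One algorithm is optimal for this measure on every database, up to a factor $O(N^\varepsilon)$. Compiling to a circuit achieves the right exponent within a constant factor for queries of bounded degree, but exchanges can be polynomially cheaper than any circuit.

Several questions remain. Our bound on running time matches the number of calls only when $\mathsf{xw}=\mathsf{exw}$, and we do not know whether this always holds. The width $\mathsf{xw}$ can be computed by solving one linear program for each possible family of exchangeable sets, whereas we have no algorithm for $\mathsf{exw}$. We also do not know whether the factor $\sqrt{\log k}$ in Theorem 6.1 is necessary.

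Our hard ranking functions use the fact that a strict inequality may become a tie after extension. It would be interesting to know whether forbidding this lowers the exponent for some query. Finally, it would be natural to extend the characterization to queries with projections.

## A Proof of Lemma 4.5

Let $\xi=\eta/(|E|+2)$. Choose $\alpha>0$ and a random tuple $Y$ with rational probabilities such that $|\alpha H(Y|_X)-h(X)|\le\xi$ for all $X$. This is possible because entropy is continuous. Let $u$ be the largest multiple of a common denominator of these probabilities such that $u\le\alpha\log N/(1+\xi)$.

Let $F$ be the set of sequences of $u$ outcomes of $Y$ in which each outcome $y$ occurs exactly $u\Pr[Y=y]$ times. We view a sequence as a tuple over $V$, where the value of $v$ is the sequence of $v$-coordinates. We then rename these values to positive integers.

Permutations of the $u$ positions act transitively on $F$ and commute with projections. Hence the uniform distribution on $F$ projects to the uniform distribution on $\pi_X(F)$, and $\pi_X(F)$ consists of all sequences with the frequencies of $Y|_X$. The usual estimate for multinomial coefficients gives
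$$uH(Y|_X)-O(\log u)\le\log|\pi_X(F)|\le uH(Y|_X).$$
For an atom $e$ we have $\alpha H(Y|_e)\le1+\xi$, so $|\pi_e(F)|\le N$. For any $X$, the value $\log_N|\pi_X(F)|$ tends to $\alpha H(Y|_X)/(1+\xi)$ as $N$ grows. Since $h(X)\le|E|$, this limit is within $\xi(|E|+1)<\eta$ of $h(X)$. ∎

## B The Circuit Lower Bound of Theorem 6.4

We follow the parse-tree method used for monotone circuits in [21].

**Every tree decomposition of $Q_r$ has a bag with at least $10r$ variables.** Consider ten edges of the Wagner graph: the eight edges $\{i,i+1\}$, together with $\{0,4\}$ and $\{1,5\}$. Any two of them share a vertex or are joined by an edge. Indeed, the only vertices neither in nor adjacent to $\{i,i+1\}$ are $i+3$ and $i+6$, which are not adjacent to each other. Further, the two chords are joined by $\{0,1\}$.

Now take all atoms whose two variables lie in the two blocks of one of these ten edges. For each such atom, the bags meeting it form a subtree, and these subtrees pairwise intersect. By the Helly property, one bag meets all these atoms. For each of the ten edges, this bag contains one of the two blocks entirely.

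The blocks contained in the bag therefore form a vertex cover of the ten edges. The 8-cycle has no vertex cover with fewer than four vertices, and those with four are the even vertices and the odd vertices. Each of these misses one of the two chords. So the bag contains at least five blocks.

**Counting gates.** Let $N=d^2$, and let every relation be $\{1,\dots,d\}^2$. There are $d^{16r}$ answers. Take a smooth multivalued DNNF for them. At the cost of a constant factor in size, we may assume that every $\times$-gate has exactly two inputs.

A $\times$-gate $g$ partitions the atoms into three parts: the supports of its two inputs, and the rest. Let $B_g$ be the set of query variables that occur in at least two parts.

A *parse tree* starts at the output, and follows one input of each $\cup$-gate and both inputs of each $\times$-gate. It has one leaf per atom and describes an answer, and every answer has a parse tree. Contract its $\cup$-gates, label each leaf by its atom, and label each $\times$-gate $g$ by $B_g$. A variable then occurs exactly on the minimal subtree connecting the leaves that contain it, so this is a tree decomposition of $Q_r$. Its leaf bags have size 2. Hence the parse tree contains a $\times$-gate $g$ with $|B_g|\ge10r$.

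Suppose that two answers $t$ and $t'$ have parse trees through the same $\times$-gate $g$, and let $v\in B_g$. For one input $g'$ of $g$, the variable $v$ occurs both in an atom of the support of $g'$ and in an atom outside it. In the parse tree of $t$, replace the subtree at $g'$ by that of $t'$. The result is again a parse tree, so it describes an answer. This forces $t(v)=t'(v)$.

A gate with $|B_g|\ge10r$ thus occurs in the parse trees of at most $d^{6r}$ answers. The circuit must have at least $d^{10r}=N^{5r}$ such gates. ∎
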